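# Modes of Constant-Stepsize SGD at Flat Convex Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

At a flat minimum of order $m>2$ of a convex objective, the invariant law of stochastic gradient descent (SGD) with constant stepsize $\alpha$, rescaled by $\alpha^{-1/m}$, converges to the invariant law of
$$dY_t=-\nabla H_0(Y_t)\,dt+\Sigma^{1/2}\,dB_t .$$
For isotropic noise this limit is a log-concave Gibbs law. Like the Gaussian limit for $m=2$, it peaks at the minimizer. We ask whether the minimizer remains the most likely position of SGD for general noise, and show that it almost never does.

More precisely, let $d\ge2$ and let $H_0$ be even with locally Hölder Hessian, as is automatic for smooth objectives. For almost every $\Sigma$, we prove that the minimizer is a nondegenerate saddle point of the limit density, which therefore has at least two modes. For $H_0(y)=\|y\|^m/m$, we solve the stationary equation exactly in terms of a self-normalized Brownian motion, and show that the minimizer is a mode if and only if the noise is isotropic. The effect can be large. In every dimension, the minimizer can lie outside a highest-density region of probability arbitrarily close to one. For the quartic objective, the peak density can exceed the density at the minimizer by a factor exponential in $d$, even when $\Sigma$ has condition number at most two.

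## 1 Introduction

When SGD is run with a constant stepsize $\alpha$, its iterates keep fluctuating, and their long-run behavior is summarized by an invariant law. At a minimum with positive definite Hessian, this law is asymptotically Gaussian on the scale $\sqrt\alpha$ [5, 12]. Zhang, Mao, and Mukherjee [17] found what replaces the Gaussian when a convex objective behaves near its minimizer $0$ like a homogeneous function $H_0$ of degree $m>2$. The scale becomes $\alpha^{1/m}$, and the limit is the invariant law $\nu_\Sigma$ of
$$dY_t=-h_0(Y_t)\,dt+\Sigma^{1/2}\,dB_t,\qquad h_0=\nabla H_0,\tag{1.1}$$
where $\Sigma$ is the asymptotic covariance of the gradient noise.

This identifies the limit only implicitly. If $\Sigma=\sigma I_d$, and in particular if $d=1$, its density is proportional to $e^{-2H_0/\sigma}$. That density is log-concave and largest at the minimizer. So is the Gaussian density of the quadratic case, however anisotropic the noise may be. Since the drift in (1.1) is still the negative gradient of a convex function, it is natural to ask:

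> *Is the minimizer the most likely position of SGD at a flat convex minimum?*

We show that for $d\ge2$ the answer is no for almost every $\Sigma$. The starting point is the stationary Fokker–Planck equation for the density $p_\Sigma$ of $\nu_\Sigma$. At the origin it reads
$$\operatorname{tr}\bigl(\Sigma\nabla^2p_\Sigma(0)\bigr)=-2p_\Sigma(0)\,\Delta H_0(0).\tag{1.2}$$
For $m>2$ the right-hand side vanishes, so the Hessian of $p_\Sigma$ at the minimizer is either zero or indefinite. The Gibbs density realizes the first alternative, which turns out to be exceptional.

**Challenges and main contributions.** Identity (1.2) does not say which alternative holds, nor whether the effect is large enough to matter. For anisotropic noise the diffusion is in general not reversible, so detailed balance gives no formula for $p_\Sigma$. Small-noise asymptotics do not help either, because multiplying $\Sigma$ by a constant only dilates $\nu_\Sigma$.

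First, we prove that for every even $H_0$ with locally Hölder Hessian, the minimizer is a nondegenerate saddle point of $p_\Sigma$ outside a closed null set of covariances. We concentrate the noise along the direction in which $H_0$ grows most slowly. The transverse coordinates then become conditionally Gaussian, and the signs of the Hessian can be read off. Analytic dependence on $\Sigma$ carries the conclusion to almost every covariance.

Second, for the model objective $\|y\|^m/m$, we give an exact formula for $\nu_\Sigma$, valid for all $d$, $m$ and $\Sigma\succ0$. We also determine the exceptional set completely: it consists of the multiples of the identity.

Finally, we quantify the effect, both in fixed dimension and as $d\to\infty$. The same calculations show that a second Gaussian property fails at flat minima: adding noise in one direction can reduce the error in the others.

Table 1 collects the cases.

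| Objective | Noise | Limit density at the minimizer |
|---|---|---|
| Quadratic | any $\Sigma\succ0$ | unique mode |
| Flat | isotropic | unique mode |
| Flat and even, $d\ge2$ | almost every $\Sigma$ | nondegenerate saddle |
| $\lVert y\rVert^m/m$ | every anisotropic $\Sigma\succ0$ | saddle |
| $\lVert y\rVert^4/4$ | fixed mild anisotropy | exponentially far below the peak as $d\to\infty$ |

*Table 1. The first two rows are classical. The others are proved below.*

**Related literature.** The quartic scaling was exhibited numerically by Chen, Mou, and Maguluri [5]. Wang et al. [16] obtained a conditional Gibbs approximation in dimension one, where the limit is log-concave. The multidimensional limit theorem is due to [17], which does not study the shape of the limit.

The closest earlier observation comes from statistical physics. Chang, Lee, Lai, and Chen [2] simulated a planar particle in the potential $(x_1^2+x_2^2)^2$ whose coordinates are held at two different temperatures. They reported that the maxima of the stationary density are not at the origin. Up to scaling, this is (1.1) with $d=2$, $m=4$ and a radial objective. Theorem 2.5 proves their observation for all pairs of unequal temperatures and extends it to all $d$ and $m$. We know of no earlier proof, exact solution, or result for general convex objectives.

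Chaudhari and Soatto [3] argued that anisotropic noise moves the most likely positions of SGD away from the critical points of a deep network's loss. Their setting allows nonconvex losses and state-dependent covariance, whereas here the objective is convex and the limiting covariance is constant. Bimodality in a one-dimensional quartic well is known for Lévy noise [4], where it is caused by jumps.

Two classical ideas enter our proofs. The exact formula uses Lamperti's passage from self-similar to stationary processes [10], with a random normalization. The radial classification uses a reflection argument and a corner barrier in the manner of Serrin [14].

**Organization.** The theorems are stated in Section 2, and Section 3 draws consequences for SGD. Section 4 proves the theorems from three lemmas, which are established in Appendix A. Appendix B proves Corollary 3.2.

## 2 Main results

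Consider the recursion
$$X_{n+1}=X_n-\alpha\{\nabla H(X_n)+g(X_n,\xi_{n+1})\},$$
where $H$ is convex with minimizer $0$ and $(\xi_n)$ is a Markov chain. Let $X_\infty^{(\alpha)}$ denote a stationary iterate. Under conditions (H1)–(H4) and (N1)–(N8) of [17], Theorem 2.13 there states that
$$\alpha^{-1/m}X_\infty^{(\alpha)}\Rightarrow\nu_\Sigma\qquad\text{as }\alpha\downarrow0.\tag{2.1}$$
Here $H_0$ is the leading homogeneous part of $H$, and $\Sigma$ is the asymptotic covariance of $(g(0,\xi_n))$. Corollary 2.17 of [17] gives the same conclusion for separable objectives with a common exponent. We use nothing about SGD beyond (2.1), so the results apply to Markovian as well as independent noise.

**Assumption 2.1** (Limiting objective). Fix $d\ge2$ and $m>2$.

- **(A1) Convexity and homogeneity.** $H_0:\mathbb R^d\to\mathbb R$ is convex, positive away from the origin, and satisfies $H_0(ty)=|t|^mH_0(y)$ for all $t\in\mathbb R$.
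- **(A2) Regularity.** $H_0\in C^{2,\gamma}_{\rm loc}(\mathbb R^d)$ for some $\gamma\in(0,1)$.

**Remark 2.2.** Compared with [17], we add only evenness and Hölder continuity of the Hessian. Both are automatic when $H$ is smooth near its minimizer, since $H_0$ is then a positive homogeneous polynomial. For every real $m>2$, the assumption also covers $\sum_i|y_i|^m$ and $(y^\top Qy)^{m/2}/m$ with $Q\succ0$.

For $\Sigma\succ0$, Lemma 4.1 shows that $\nu_\Sigma$ has a positive, even $C^2$ density $p_\Sigma$ that vanishes at infinity. In particular, $\nabla p_\Sigma(0)=0$. A *mode* is a global maximizer of $p_\Sigma$.

### 2.1 Generic failure of unimodality

**Theorem 2.3** (The minimizer is a saddle point). *Under Assumption 2.1, there is a relatively closed set $\mathcal N$ of positive definite matrices, of Lebesgue measure zero, with the following property. For every $\Sigma\succ0$ outside $\mathcal N$, the matrix $\nabla^2p_\Sigma(0)$ is invertible and has eigenvalues of both signs.*

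*For such $\Sigma$, the density $p_\Sigma$ has at least two modes, none of which is the minimizer, and it has a nonconvex superlevel set.*

### 2.2 Radial objectives

For the model objective, the limit law can be written down.

**Theorem 2.4** (Exact limit law). *Let $H_0(y)=\|y\|^m/m$ with $m>2$, and let $\Sigma\succ0$. For a standard Brownian motion $B$ started at $0$, set*
$$W_t:=\Sigma^{1/2}B_t,\qquad \Lambda:=\Bigl(m\int_0^1\|W_t\|^{m-2}\,dt\Bigr)^{1/m}.$$
*Then $\mathbb E\Lambda^{-2}<\infty$, and for every Borel function $\varphi\ge0$,*
$$\int\varphi\,d\nu_\Sigma=\frac{\mathbb E\bigl[\Lambda^{-2}\varphi(W_1/\Lambda)\bigr]}{\mathbb E\Lambda^{-2}}.\tag{2.2}$$

For radial objectives we rotate coordinates so that $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d>0$.

**Theorem 2.5** (Only isotropic noise is exceptional). *Let $H_0(y)=\|y\|^m/m$ with $m>2$ and $d\ge2$. Then $\nabla^2p_\Sigma(0)$ is diagonal, and*
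$$\sigma_i>\sigma_j\quad\Longrightarrow\quad\sigma_i\,\partial_i^2p_\Sigma(0)>\sigma_j\,\partial_j^2p_\Sigma(0).\tag{2.3}$$
*If $\sigma_1>\sigma_d$, then $\partial_1^2p_\Sigma(0)>0>\partial_d^2p_\Sigma(0)$. Hence the following are equivalent: $\Sigma$ is a multiple of $I_d$; $p_\Sigma$ is log-concave; the origin is a local maximum of $p_\Sigma$.*

Thus, along the noisiest direction, the minimizer of the objective is a strict local *minimum* of the density.

### 2.3 Size of the effect

**Theorem 2.6** (Fixed dimension). *Fix $d\ge2$, $m>2$ and $\delta\in(0,1)$. There are diagonal matrices $Q,\Sigma\succ0$ such that, for $H_0(y)=(y^\top Qy)^{m/2}/m$ and $Y\sim\nu_\Sigma$, the following hold.*

*(i) $\mathbb P\bigl(p_\Sigma(Y)\ge p_\Sigma(0)/\delta\bigr)\ge1-\delta$.*

*(ii) There are $v\in\mathbb R^d$ and $w>\eta>0$ such that*
$$\mathbb P\bigl(|\langle v,Y\rangle|\le\eta\bigr)\le\Bigl(\frac2m+\delta\Bigr)\,\mathbb P\bigl(|\langle v,Y\rangle-w|\le\eta\bigr).$$

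By (i), the highest-density region of probability $1-\delta$ misses the minimizer. By (ii) with $\delta<1-2/m$, the failure of unimodality is visible in the histogram of a single linear functional.

These examples are badly conditioned. In high dimension, mild anisotropy is enough to produce a large effect.

**Theorem 2.7** (High dimension). *There is an absolute constant $c>0$ such that the following holds. Let $H_0(y)=\|y\|^4/4$ and $I_d\preceq\Sigma\preceq2I_d$, and put $\eta:=\sigma_1-d^{-1}\operatorname{tr}\Sigma$. Then*
$$\max_yp_\Sigma(y)\ge c\,e^{c\eta^2d}\,p_\Sigma(0).$$

For example, the ratio is exponential in $d$ when one eigenvalue of $\Sigma$ equals $1.1$ and all the others equal $1$.

## 3 Applications

### 3.1 Consequences for the iterates

Every pair $(H_0,\Sigma)$ with $\nabla^2H_0\succ0$ away from the origin arises from an SGD recursion. This includes all the examples in Theorems 2.4–2.7. Take independent additive $N(0,\Sigma)$ noise and $H=\frac m2\{(1+H_0)^{2/m}-1\}$. Then
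$$\nabla^2H=(1+H_0)^{2/m-1}\Bigl[\nabla^2H_0-\frac{m-2}{m}\,\frac{h_0h_0^\top}{1+H_0}\Bigr].$$
Euler's identity and Cauchy–Schwarz give $h_0h_0^\top\preceq\frac m{m-1}H_0\nabla^2H_0$. The bracket therefore lies between $\nabla^2H_0/(m-1)$ and $\nabla^2H_0$. Hence $H$ is convex with bounded Hessian, flatness exponent $m$ and a quadratic tail, and the conditions of [17] hold.

The invariant law of SGD need not have a density, so we compare the masses of balls.

**Corollary 3.1.** *Suppose that (2.1) and Assumption 2.1 hold with $\Sigma\succ0$. For every $y\in\mathbb R^d$,*
$$\lim_{r\downarrow0}\lim_{\alpha\downarrow0}\frac{\mathbb P\bigl(\|X_\infty^{(\alpha)}-\alpha^{1/m}y\|\le r\alpha^{1/m}\bigr)}{\mathbb P\bigl(\|X_\infty^{(\alpha)}\|\le r\alpha^{1/m}\bigr)}=\frac{p_\Sigma(y)}{p_\Sigma(0)}.$$
*If $\Sigma\notin\mathcal N$, or if $H_0$ is radial and $\Sigma$ is not a multiple of $I_d$, then the law of $X_\infty^{(\alpha)}$ fails to be log-concave for every sufficiently small $\alpha$.*

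*Proof.* Balls are continuity sets of $\nu_\Sigma$ and $p_\Sigma$ is continuous, which gives the limit. In the two stated cases, a mode $y$ satisfies $p_\Sigma(\pm y)>p_\Sigma(0)$. Fix $r$ small. For all small $\alpha$, each of the balls centered at $\pm\alpha^{1/m}y$ has more mass than the ball centered at their midpoint. This is impossible for a log-concave law. ∎

### 3.2 Dependence on the noise level

For $H_0(y)=\frac12y^\top Qy$, the limit covariance $\int_0^\infty e^{-tQ}\Sigma e^{-tQ}dt$ is increasing in $\Sigma$. Monotonicity of this kind underlies the ranking of sampling schemes for SGD by their asymptotic covariance [8]. It fails at flat minima.

**Corollary 3.2** (Added noise can reduce transverse error). *Let $Y\sim\nu_\Sigma$.*

*(i) Let $H_0(y)=\|y\|^4/4$ and $\phi(u):=\prod_{j}\cosh(u\sqrt{\sigma_j})^{-1/2}$. Then*
$$\mathbb EY_i^2=\sqrt{\frac{\pi\sigma_i}{8}}\;\frac{\int_0^\infty\tanh(u\sqrt{\sigma_i})\,\phi(u)\,du}{\int_0^\infty\phi(u)\,du},\qquad \mathbb E\|Y\|^2=\frac{\sqrt{\pi/2}}{\int_0^\infty\phi(u)\,du}.$$
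*For $j\ne i$, the variance $\mathbb EY_i^2$ is strictly decreasing in $\sigma_j$.*

*(ii) Under Assumption 2.1, let $e$ minimize $H_0$ on the unit sphere and let $\Sigma=I_d+t\,ee^\top$. As $t\to\infty$, the component of $Y$ orthogonal to $e$ is of order $t^{-(m-2)/(2m)}$ in probability.*

## 4 Proofs of the main results

Write $\langle y\rangle:=(1+\|y\|^2)^{1/2}$ and $M(\Sigma):=\nabla^2p_\Sigma(0)$. The generator of (1.1) and its adjoint are
$$\mathcal L_\Sigma\varphi=\tfrac12\operatorname{tr}(\Sigma\nabla^2\varphi)-\langle h_0,\nabla\varphi\rangle,\qquad \mathcal L_\Sigma^*f=\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+\operatorname{div}(h_0f).$$
Assumption 2.1 is in force throughout.

### 4.1 Analysis of general objectives

The first lemma collects basic properties of the density.

**Lemma 4.1.** *Let $\Sigma\succ0$.*

*(a) The equation $\mathcal L_\Sigma^*\nu=0$ has exactly one probability solution, namely $\nu_\Sigma$. Each moment of $\nu_\Sigma$ is bounded uniformly over bounded sets of $\Sigma$.*

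*(b) The density $p_\Sigma$ is positive and even. It decays faster than any power, together with its derivatives of order at most two. The map $\Sigma\mapsto p_\Sigma$ is locally bounded in $C^{2,\gamma}_{\rm loc}$ and continuous in $C^2_{\rm loc}$.*

*(c) If $\int\langle y\rangle^m|f|<\infty$, $\int f=0$, and $\mathcal L_\Sigma^*f=0$ in distributions, then $f=0$.*

Since $h_0(0)=0$ and $\nabla^2H_0(0)=0$, evaluating $\mathcal L_\Sigma^*p_\Sigma=0$ at the origin gives
$$\operatorname{tr}\bigl(\Sigma M(\Sigma)\bigr)=0.\tag{4.1}$$

Next we exhibit one covariance for which $M(\Sigma)$ is invertible. Rotate coordinates so that $e_1$ minimizes $H_0$ on the unit sphere, and write $y=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Set
$$\kappa:=mH_0(e_1),\qquad J:=\nabla_z^2H_0(e_1),\qquad\Sigma_\varepsilon:=\operatorname{diag}(1,\varepsilon^2I_{d-1}).$$
Let $(S_\varepsilon,\varepsilon Z_\varepsilon)$ have law $\nu_{\Sigma_\varepsilon}$, and let $q_\varepsilon$ be the density of $(S_\varepsilon,Z_\varepsilon)$.

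To describe the limit, let $(U_t)$ be the stationary scalar diffusion
$$dU_t=-\kappa|U_t|^{m-2}U_t\,dt+d\beta_t,$$
where $\beta$ is a Brownian motion. Its marginal density is $\varrho(s)\propto e^{-2\kappa|s|^m/m}$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^{d-1}$, and put
$$\Gamma:=\int_0^\infty\exp\Bigl(-2J\int_0^t|U_u|^{m-2}du\Bigr)dt.\tag{4.2}$$

**Lemma 4.2.** *One has $J\succ0$, and $\Gamma$ is almost surely finite. As $\varepsilon\downarrow0$, the vector $(S_\varepsilon,Z_\varepsilon)$ converges in law to $(U_0,\Gamma^{1/2}G)$, and $q_\varepsilon$ converges in $C^2_{\rm loc}$ to its density $q_0$. The matrix $\nabla^2q_0(0)$ has one positive and $d-1$ negative eigenvalues.*

The limit is a Gaussian scale mixture reminiscent of Neal's funnel [11], and it shows the mechanism. Away from the minimizer, the transverse curvature is larger, so the mass is squeezed toward the axis. Near the origin this raises the density on the axis by a term of order $s^2$, while $\varrho$ falls only by a term of order $|s|^m$.

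The last lemma allows us to leave the neighborhood of $\Sigma_\varepsilon$.

**Lemma 4.3.** *The restriction of $M$ to any open line segment of positive definite matrices is real analytic.*

These three lemmas are proved in Appendix A.

**Proof of Theorem 2.3.** Let $\mathcal N:=\{\Sigma\succ0:\det M(\Sigma)=0\}$. This set is relatively closed by Lemma 4.1(b). The matrix $M(\Sigma_\varepsilon)$ is congruent to a positive multiple of $\nabla^2q_\varepsilon(0)$. By Lemma 4.2, we may therefore fix $\varepsilon$ with $\Sigma_\varepsilon\notin\mathcal N$.

Each line through $\Sigma_\varepsilon$ meets the positive definite cone in an open interval. On that interval, $\det M$ is analytic by Lemma 4.3 and is not identically zero, so it has countably many zeros. Integration in polar coordinates centered at $\Sigma_\varepsilon$ shows that $\mathcal N$ is null.

For $\Sigma\notin\mathcal N$, the invertible matrix $M(\Sigma)$ cannot be definite, by (4.1). Hence $\max p_\Sigma>p_\Sigma(0)$. By evenness, the modes come in pairs $\pm y\ne0$. Any superlevel set at a height strictly between $p_\Sigma(0)$ and $\max p_\Sigma$ contains $\pm y$ but not $0$. ∎

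### 4.2 Analysis of radial objectives

**Proof of Theorem 2.4.** We first check integrability. From any starting point, a scalar Brownian motion $\beta$ spends expected time at most $1/4$ in $[-1/8,1/8]$ during $[0,1]$. So $\int_0^1|\beta_t|^{m-2}dt\ge\frac128^{2-m}$ with probability at least $1/2$. Apply this, with Brownian scaling and the Markov property, on $n$ consecutive intervals of length $1/n$. For some $c>0$ we obtain
$$\mathbb P\bigl(\Lambda^m<c\,n^{-m/2}\bigr)\le2^{-n},\qquad n\ge1.$$
Thus $\Lambda$ has all negative moments.

Now put $\Lambda_t:=(m\int_0^t\|W_u\|^{m-2}du)^{1/m}$ and $V_t:=W_t/\Lambda_t$ for $t>0$. Then $d\Lambda_t=\Lambda_t^{-1}\|V_t\|^{m-2}dt$, and so
$$dV_t=-\Lambda_t^{-2}h_0(V_t)\,dt+\Lambda_t^{-1}\,dW_t.$$
By Brownian scaling, $(V_t,\Lambda_t)$ has the same law as $(V_1,\sqrt t\,\Lambda)$.

Apply Itô's formula to $\varphi\in C_c^\infty$ on $[1,2]$. The stochastic integral is square integrable there because $\Lambda_t\ge\Lambda$. Therefore
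$$0=\mathbb E\varphi(V_2)-\mathbb E\varphi(V_1)=\int_1^2\mathbb E\bigl[\Lambda_t^{-2}\mathcal L_\Sigma\varphi(V_t)\bigr]dt=(\log2)\,\mathbb E\bigl[\Lambda^{-2}\mathcal L_\Sigma\varphi(V_1)\bigr].$$
The right-hand side of (2.2) thus defines a probability solution of $\mathcal L_\Sigma^*\nu=0$. It equals $\nu_\Sigma$ by Lemma 4.1(a). ∎

**Proof of Theorem 2.5.** Let $q$ be the density of $\Sigma^{-1/2}Y$, where $Y\sim\nu_\Sigma$. It satisfies
$$\tfrac12\Delta q+\operatorname{div}(a\,q\,z)=0,\qquad a(z):=\|\Sigma^{1/2}z\|^{m-2},\qquad z\in\mathbb R^d.\tag{4.3}$$
By uniqueness, $q$ is even in each coordinate, so its Hessian at $0$ is diagonal. Moreover, $\partial_i^2q(0)=(\det\Sigma)^{1/2}\sigma_i\,\partial_i^2p_\Sigma(0)$.

Suppose that $\sigma_i>\sigma_j$. Let $\tilde q$ and $\tilde a$ be obtained from $q$ and $a$ by exchanging $z_i$ and $z_j$. On the wedge $\Omega:=\{z_i>|z_j|\}$ we have $a>\tilde a$, and on $\partial\Omega$ we have $q=\tilde q$. We compare $q$ with $\tilde q$ after integrating along rays.

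*Step 1: an equation for the ray integral.* Define
$$D(z):=\int_0^1(q-\tilde q)(tz)\,t^{d-3}\,dt.$$
Since $(q-\tilde q)(z)=O(\|z\|^2)$, this is a $C^2$ function, also when $d=2$. It vanishes on $\partial\Omega$, and
$$\langle z,\nabla D\rangle+(d-2)D=q-\tilde q.$$
For a function $\psi$, one has $t^{d-1}[\operatorname{div}(\psi z)](tz)=\frac d{dt}[t^d\psi(tz)]$. With (4.3), this gives $\Delta D=-2(aq-\tilde a\tilde q)$. Hence
$$\tfrac12\Delta D+\tilde a\bigl\{\langle z,\nabla D\rangle+(d-2)D\bigr\}=-(a-\tilde a)q<0\qquad\text{on }\Omega.\tag{4.4}$$

*Step 2: positivity of $D$.* Put $\Psi(z):=\|z\|^{d-2}D(z)$. For a unit vector $\theta$,
$$\Psi(r\theta)=\int_0^r(q-\tilde q)(t\theta)\,t^{d-3}dt.$$
As $r\to\infty$, this converges uniformly in $\theta$ to a limit $\Psi_\infty(\theta)$.

As $\lambda\to\infty$, the functions $\lambda^{d-2}D(\lambda z)$ converge to $\|z\|^{2-d}\Psi_\infty(z/\|z\|)$, and their Laplacians converge to $0$ by the rapid decay of $q$. Both limits are locally uniform away from the origin. So $\|z\|^{2-d}\Psi_\infty(z/\|z\|)$ is harmonic there, which means that $\Psi_\infty$ is harmonic on the sphere and hence constant. It changes sign when $z_i$ and $z_j$ are exchanged, so $\Psi_\infty=0$.

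In terms of $\Psi$, inequality (4.4) reads
$$\tfrac12\Delta\Psi+\bigl(\tilde a-(d-2)\|z\|^{-2}\bigr)\langle z,\nabla\Psi\rangle<0\qquad\text{on }\Omega.$$
Thus $\Psi$ has no local minimum in $\Omega$. It vanishes on $\partial\Omega$ and at infinity, so $\Psi>0$ and $D>0$ on $\Omega$.

*Step 3: quadratic growth at the origin.* Let $\mathcal A:=\frac12\Delta+\tilde a\langle z,\nabla\rangle$. By (4.4) and Step 2, $\mathcal AD<0$ on $\Omega$. Set
$$P:=z_i^2-z_j^2,\qquad\zeta:=e^{-\lambda\|z-e_i\|^2},\qquad v:=P\,(\zeta-e^{-4\lambda}),$$
and let $\Omega':=\Omega\cap\{1/2<\|z-e_i\|<2\}$. On $\Omega'$, with $C$ independent of $\lambda$,
$$\mathcal AP=2\tilde aP\ge0,\qquad\mathcal A\zeta\ge(\lambda^2/2-C\lambda)\zeta,\qquad\langle\nabla P,\nabla\zeta\rangle=-4\lambda(P-z_i)\zeta\ge-4\lambda P\zeta.$$
Hence $\mathcal Av\ge0$ on $\Omega'$ for large $\lambda$.

The function $v$ vanishes on $\partial\Omega$ and on the outer sphere. The inner sphere is a compact subset of $\Omega$, on which $D>0$. So $D\ge cv$ on $\partial\Omega'$ for some $c>0$, and then on $\Omega'$ by the maximum principle. In particular, $D(te_i)\ge c(e^{-\lambda}-e^{-4\lambda})t^2$ for $0<t<1/2$. Since $D(0)=0$ and $\nabla D(0)=0$, it follows that
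$$0<\partial_i^2D(0)=d^{-1}\bigl\{\partial_i^2q(0)-\partial_j^2q(0)\bigr\}.$$
This proves (2.3).

The numbers $\sigma_i\partial_i^2p_\Sigma(0)$ sum to zero by (4.1), and by symmetry they agree when the eigenvalues agree. So if $\sigma_1>\sigma_d$, the first is positive and the last is negative. If instead $\Sigma=\sigma I_d$, then $p_\Sigma\propto e^{-2H_0/\sigma}$ is log-concave. Finally, an even log-concave density is maximal at $0$. This proves the equivalences. ∎

### 4.3 Analysis of the size of the effect

**Proof of Theorem 2.6.** For $b\ge1$, take $H_0(s,z)=(s^2+b\|z\|^2)^{m/2}/m$. Then $\kappa=1$ and $J=bI_{d-1}$, so (4.2) becomes $\Gamma=(2b)^{-1}T_bI_{d-1}$, where
$$T_b:=\int_0^\infty\exp\Bigl(-\int_0^\tau|U_{u/(2b)}|^{m-2}du\Bigr)d\tau.$$
Almost surely $U_0\ne0$, and by the ergodic theorem $\inf_{t>0}t^{-1}\int_0^t|U_u|^{m-2}du>0$. Dominated convergence gives $T_b\to|U_0|^{2-m}$ as $b\to\infty$. Hence, with $k:=(m-2)/2$,
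$$(U_0,T_b^{1/2}G)\longrightarrow V:=(U_0,|U_0|^{-k}G)\qquad\text{almost surely}.$$

Let $r_b$ be the density of $(U_0,T_b^{1/2}G)$, which is continuous by Lemma 4.2. We claim that $r_b(0)\to0$. For almost every $(s,z)$,
$$r_b(s,z)\le\varrho(s)\,\mathbb E\bigl[T_b^{-(d-1)/2}\mid U_0=s\bigr].$$
The drift of $U$ points toward zero, so $|U_t|\le|U_0|+2\sup_{u\le t}|\beta_u|$. Restrict the integral defining $T_b$ to $\tau\le\sqrt b$, and use $\int_0^Ne^{-L\tau}d\tau\ge(N^{-1}+L)^{-1}$. This gives
$$T_b^{-1}\le b^{-1/2}+\Bigl(|U_0|+2\sup_{u\le b^{-1/2}}|\beta_u|\Bigr)^{m-2}.$$
The resulting bound on $r_b(s,z)$ is continuous in $s$, so it holds everywhere. At $s=0$ it tends to zero as $b\to\infty$, which proves the claim.

By Lemma 4.2 and a diagonal argument, we can choose $b_n\to\infty$ and $\varepsilon_n\to0$ so that the vectors $V^{(n)}:=(S_{\varepsilon_n},\sqrt{2b_n}\,Z_{\varepsilon_n})$ converge in law to $V$ and their densities satisfy $r^{(n)}(0)\to0$. Each $V^{(n)}$ is an invertible linear image of the corresponding $Y$. It therefore suffices to prove (i) and (ii) for $V^{(n)}$ with $n$ large.

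For (i), let $\mathbb B_R$ be the centered ball of radius $R$. Then
$$\mathbb P\bigl(r^{(n)}(V^{(n)})<r^{(n)}(0)/\delta\bigr)\le\mathbb P(\|V^{(n)}\|>R)+\operatorname{vol}(\mathbb B_R)\,r^{(n)}(0)/\delta.$$
By tightness, this is below $\delta$ if we first take $R$ large and then $n$ large.

For (ii), let $\ell>0$ and $\xi_\ell:=\ell^{-1}V_1+\ell^kV_2$. Given $U_0=\ell x$, this variable equals $x+|x|^{-k}G_1$. Write $\mathfrak n$ for the standard normal density. For every bounded interval $I$, monotone convergence gives
$$\lim_{\ell\downarrow0}\ell^{-1}\,\mathbb P(\xi_\ell\in I)=\varrho(0)\int_If(w)\,dw,\qquad f(w):=\int_{\mathbb R}|x|^k\,\mathfrak n\bigl(|x|^k(w-x)\bigr)dx.$$
The function $f$ is continuous, and $f(0)=1/(k+1)=2/m$. The substitution $x=w-w^{-k}u$ and Fatou's lemma give $\liminf_{w\to\infty}f(w)\ge1$.

Choose $w$ large, then $\eta$ small, then $\ell$ small. The inequality in (ii) then holds strictly for $\xi_\ell$. Since $\xi_\ell$ is a linear functional of $V$ and has no atoms, the inequality persists for $V^{(n)}$ with $n$ large. ∎

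For the quartic objective, $\Lambda^4=4A$ with $A:=\sum_i\sigma_i\int_0^1B_{t,i}^2\,dt$. We use Lévy's formula for a scalar Brownian motion started at $0$ [13, Chapter XI, §3]:
$$\mathbb E\Bigl[e^{-\frac{\omega^2}2\int_0^1\beta_t^2dt}\Bigm|\beta_1=x\Bigr]=\Bigl(\frac\omega{\sinh\omega}\Bigr)^{1/2}\exp\Bigl(\frac{x^2}2(1-\omega\coth\omega)\Bigr).\tag{4.5}$$
By analytic continuation, it also holds for imaginary $\omega$ with $|\omega|<\pi$.

**Proof of Theorem 2.7.** Since $\max p_\Sigma\ge p_\Sigma(0)$, we may assume that $\eta>0$ and that $d$ exceeds an absolute constant. Let $q$ be the density of $\Sigma^{-1/2}Y$, and let $\mathbb E_x$ denote expectation given $B_1=x$. Put $n:=(d-2)/4$.

*Step 1: reduction to moments of a Brownian bridge.* By (2.2), there is $C_\Sigma>0$ such that, for all Borel $\psi\ge0$,
$$\int q(z)\psi(z)\frac{dz}{\|z\|^d}=C_\Sigma\int e^{-\|x\|^2/2}\,\mathbb E_x\bigl[\Lambda^{d-2}\psi(x/\Lambda)\bigr]\frac{dx}{\|x\|^d}.\tag{4.6}$$
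Take $\psi(z)=\epsilon\|z\|^\epsilon$ and let $\epsilon\downarrow0$. The function $\mathbb E_x\Lambda^{d-2-\epsilon}$ is continuous in $(x,\epsilon)$ and grows polynomially in $x$, uniformly for $\epsilon\in[0,1]$. We obtain
$$q(0)=C_\Sigma\,\mathbb E_0\Lambda^{d-2}.$$

Now fix $t,R>0$ and a spherical cap $\mathcal C$ around $e_1$. Put $T:=tA$ and $L:=(2n/t)^{1/4}$. If $|T-n|\le n/2$, then $L\le\Lambda\le2L$. Let $\psi$ be the indicator of
$$\{z:\ z/\|z\|\in\mathcal C,\ R/(2L)\le\|z\|\le2R/L\}.$$
The left-hand side of (4.6) is at most $|\mathcal C|(\log4)\max q$. On the right-hand side, keep only
$$x\in\mathcal S:=\{x:\ x/\|x\|\in\mathcal C,\ R\le\|x\|\le2R\},$$
a set of $\|x\|^{-d}dx$-measure $|\mathcal C|\log2$. Since $\Lambda^{d-2}=(4T/t)^n$, this yields
$$\frac{\max q}{q(0)}\ge\frac12\inf_{x\in\mathcal S}\frac{e^{-\|x\|^2/2}\,\mathbb E_x\bigl[T^n;\,|T-n|\le n/2\bigr]}{\mathbb E_0T^n}.\tag{4.7}$$

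*Step 2: choice of the parameters.* Put $\omega_i:=\sqrt{2t\sigma_i}$ and $\mu_i:=-\omega_i\cot\omega_i$. For $t\in[\pi^2/16,\pi^2/8]$, all $\omega_i$ lie in $[\pi/\sqrt8,\pi/\sqrt2]$, and (4.5) gives
$$K_x(t):=\log\mathbb E_xe^{tA}=\frac12\sum_i\log\frac{\omega_i}{\sin\omega_i}+\frac12\sum_i(1+\mu_i)x_i^2.$$
All $\mu_i$ are nonpositive at $t=\pi^2/16$ and nonnegative at $t=\pi^2/8$. Choose $t$ between these values so that $\sum_i\mu_i=0$.

On this range, the derivative of $\mu_i$ with respect to $\sigma_i$ is at least an absolute constant $c_1>0$. Hence
$$\mu_1=d^{-1}\sum_i(\mu_1-\mu_i)\ge c_1\eta.$$
Choose $\mathcal C$ so small that $\sum_i\mu_ix_i^2\ge\mu_1\|x\|^2/2$ on $\mathcal S$. Set $R^2:=\delta\eta d$, where $\delta$ is a small absolute constant. For $x\in\mathcal S$,
$$K_x(t)-K_0(t)-\tfrac12\|x\|^2=\tfrac12\sum_i\mu_ix_i^2\ge\tfrac14c_1\delta\eta^2d.\tag{4.8}$$

*Step 3: exponential tilting.* Tilt the law of the bridge by $e^{T-K_x(t)}$. Under the tilted law, $T$ has mean
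$$tK_x'(t)=\tfrac14\sum_i(1+\mu_i)+O(\|x\|^2)=n+\tfrac12+O(\|x\|^2)$$
and variance $t^2K_x''(t)=O(d+\|x\|^2)$, with absolute implied constants. So, for an absolute constant $C_1$, the event
$$(T-n)^2\le C_1(d+\delta^2\eta^2d^2)$$
has tilted probability at least $1/2$ for every $x\in\mathcal S$. For small $\delta$ and large $d$, this event implies $|T-n|\le n/2$. In that range,
$$T^ne^{-T}\ge(n/e)^n\,e^{-(T-n)^2/n}.$$
Using $n\ge d/8$, we get
$$\mathbb E_x\bigl[T^n;\,|T-n|\le n/2\bigr]\ge\tfrac12(n/e)^n\exp\bigl\{K_x(t)-8C_1(1+\delta^2\eta^2d)\bigr\}.$$
On the other hand, $T^ne^{-T}\le(n/e)^n$ always, so $\mathbb E_0T^n\le(n/e)^ne^{K_0(t)}$. Combining these bounds with (4.7) and (4.8),
$$\frac{\max q}{q(0)}\ge\frac14\exp\Bigl\{\bigl(\tfrac14c_1\delta-8C_1\delta^2\bigr)\eta^2d-8C_1\Bigr\}.$$
Taking $\delta\le c_1/(64C_1)$ completes the proof. ∎

## 5 Conclusion

The log-concave limits known in dimension one and for isotropic noise are not typical of SGD at flat minima. For $d\ge2$ and almost every noise covariance, the minimizer of a smooth flat convex objective is a saddle point of the limit density. The iterates are more likely to be found near other points, whose distance from the minimizer has the same order $\alpha^{1/m}$ as the stationary error. For radial objectives, the limit has the exact representation (2.2), and any anisotropy produces the effect.

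We have not treated limiting objectives that fail to be even, for which an invariant axis as in Lemma 4.2 need not exist. We have also not described the exceptional set for nonradial objectives, nor determined the number and location of the modes.

## Appendix A. Estimates for the stationary density

We use two standard facts about the equation
$$\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+\operatorname{div}(bf)=0,\tag{A.1}$$
where $\Sigma\succ0$ and both $b$ and $\operatorname{div}b$ belong to $C^\gamma_{\rm loc}$.

**(F1) Regularity.** Every locally finite signed measure solving (A.1) in distributions has a $C^{2,\gamma}_{\rm loc}$ density. A nonnegative nonzero solution is positive and satisfies
$$\|f\|_{C^{2,\gamma}(\mathbb B_R)}\le C\int_{\mathbb B_{2R}}f.$$
Here $C$ depends only on $d$, $\gamma$, $R$, the extreme eigenvalues of $\Sigma$, and the $C^\gamma(\mathbb B_{2R})$ norms of $b$ and $\operatorname{div}b$. This combines local regularity for measures [1, Chapter 1] with the Harnack and Schauder estimates [7, Chapters 6, 8 and 9].

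**(F2) Echeverría's theorem.** If $dY_t=-b(Y_t)dt+\Sigma^{1/2}dB_t$ has a unique nonexploding solution from every starting point, then its invariant laws are exactly the probability solutions of (A.1) [6, Theorem 4.9.17].

### A.1 Proof of Lemma 4.1

We start with (c). By (F1), $f\in C^2$. Kato's inequality [9] shows that $\mathcal L_\Sigma^*|f|\ge\operatorname{sgn}(f)\,\mathcal L_\Sigma^*f=0$ in distributions, so $\mathcal L_\Sigma^*|f|$ is a nonnegative measure. Let $\chi\ge0$ be a smooth cutoff equal to $1$ near the origin, and put $\chi_R:=\chi(\cdot/R)$. The moment condition gives $\int|f|\,\mathcal L_\Sigma\chi_R\to0$ as $R\to\infty$, so this measure is zero. If $f\ne0$, then $|f|>0$ everywhere by (F1). Then $f$ has constant sign, which contradicts $\int f=0$.

For (a), note that $\langle y,h_0(y)\rangle=mH_0(y)\ge c\|y\|^m$. For each integer $k\ge1$, this gives
$$\mathcal L_\Sigma\|y\|^{2k}\le C_k-\|y\|^{2k},$$
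uniformly over bounded sets of $\Sigma$. Hence (1.1) does not explode, and $\mathbb E\|Y_t\|^{2k}\le e^{-t}\|Y_0\|^{2k}+C_k$ for deterministic $Y_0$. An invariant law therefore exists, and every invariant law has $2k$th moment at most $C_k$. Uniqueness follows from (F1), (F2) and (c).

For (b), positivity and the local bounds follow from (F1), and evenness follows from uniqueness. To obtain decay, fix $y$ and put $\rho:=\langle y\rangle^{-m}$. The function $x\mapsto p_\Sigma(y+\rho x)$ solves (A.1) with $b(x)=\rho\,h_0(y+\rho x)$. The relevant norms of $b$ on $\mathbb B_2$ are bounded uniformly in $y$. So, for $j\le2$,
$$\|\nabla^jp_\Sigma(y)\|\le C\rho^{-d-j}\,\nu_\Sigma(y+\mathbb B_{2\rho}),$$
which decays faster than any power by (a).

Finally, let $\Sigma_n\to\Sigma\succ0$. The densities $p_{\Sigma_n}$ are tight and precompact in $C^2_{\rm loc}$. Every limit point is a probability solution for $\Sigma$, and so equals $p_\Sigma$. ∎

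### A.2 Proof of Lemma 4.2

*Step 1: the rescaled equation.* We have $H_0(y)\ge\kappa\|y\|^m/m$, with equality on the whole axis $z=0$ by evenness. Therefore
$$h_0(s,0)=(\kappa|s|^{m-2}s,\,0),\qquad\nabla_z^2H_0(s,0)=|s|^{m-2}J,\qquad J\succeq\kappa I_{d-1}.$$
The ergodic theorem for $U$ now shows that $\Gamma$ is finite. Convexity also gives
$$\langle z,\nabla_zH_0(s,z)\rangle\ge H_0(s,z)-H_0(s,0)\ge\tfrac\kappa2|s|^{m-2}\|z\|^2.\tag{A.2}$$

The density $q_\varepsilon$ solves (A.1) with identity covariance and
$$b_\varepsilon(s,z)=\Bigl(\partial_sH_0(s,\varepsilon z),\ \int_0^1\nabla_z^2H_0(s,t\varepsilon z)\,z\,dt\Bigr),\qquad\operatorname{div}b_\varepsilon=(\Delta H_0)(s,\varepsilon z).$$
These coefficients are bounded in $C^\gamma_{\rm loc}$ for $\varepsilon\le1$. They converge locally uniformly to $b_0(s,z)=|s|^{m-2}(\kappa s,Jz)$ and its divergence. By (F1), the family $(q_\varepsilon)$ is precompact in $C^2_{\rm loc}$.

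*Step 2: tightness.* The variables $S_\varepsilon$ are tight by Lemma 4.1(a). Rapid decay allows us to test the stationary equation against functions of polynomial growth. Testing against $\|z\|^2$ and using (A.2) gives
$$\kappa\,\mathbb E\bigl[|S_\varepsilon|^{m-2}\|Z_\varepsilon\|^2\bigr]\le d-1.$$
Next, test against a smooth function $\varphi(s)$ with $\varphi''\ge\mathbf 1_{[-\eta,\eta]}$ and $|\varphi'|\le2\eta$. This gives
$$\mathbb P(|S_\varepsilon|\le\eta)\le4\eta\int\|h_0\|\,d\nu_{\Sigma_\varepsilon}\le C\eta.$$
Hence $\mathbb P(\|Z_\varepsilon\|>R)\le C\eta+C\eta^{2-m}R^{-2}$ for all $\eta,R>0$, which proves tightness.

*Step 3: identification of the limit.* Every limit point of $q_\varepsilon$ is a probability solution of (A.1) with coefficient $b_0$. The associated system is
$$dU_t=-\kappa|U_t|^{m-2}U_t\,dt+d\beta_t,\qquad dZ_t=-|U_t|^{m-2}JZ_t\,dt+dB'_t,$$
with independent Brownian motions $\beta$ and $B'$. It has unique global solutions, because the second equation is linear given $U$. By (F2), the limit point is an invariant density. For the corresponding stationary solution,
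$$Z_T=e^{-J\int_0^T|U_u|^{m-2}du}Z_0+\int_0^Te^{-J\int_t^T|U_u|^{m-2}du}\,dB'_t.$$
The first term tends to zero as $T\to\infty$. Given $U$, the second is centered Gaussian with covariance $\int_0^Te^{-2J\int_t^T|U_u|^{m-2}du}dt$. The stationary scalar diffusion $U$ is reversible. Reversing time on $[0,T]$ and letting $T\to\infty$ identifies the invariant law as that of $(U_0,\Gamma^{1/2}G)$. The limit point is thus unique, which proves both convergence statements.

*Step 4: the Hessian.* For almost every $s$, the continuous function $q_0(s,\cdot)$ is $\varrho(s)$ times the density of a mixture of centered Gaussians. It is integrable with nonnegative Fourier transform, and is therefore a positive definite function.

Let $s\to0$ through such values. Then $q_0(0,\cdot)$ is positive definite, and it is integrable by Fatou's lemma. It is also strictly positive by (F1). Bochner's theorem gives $q_0(0,z)=\int\cos\langle k,z\rangle\,\mu(dk)$ for a finite measure $\mu$. By Fatou's lemma again, for $v\ne0$,
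$$-\langle v,\nabla_z^2q_0(0)\,v\rangle\ge\int\langle k,v\rangle^2\,\mu(dk).$$
If the integral vanished, $q_0(0,\cdot)$ would be constant in the direction $v$, contradicting positivity and integrability. So $\nabla_z^2q_0(0)\prec0$.

The mixed derivatives vanish at the origin because $q_0$ is even in $z$. Finally, (A.1) at the origin gives $\Delta q_0(0)=0$, and so $\partial_s^2q_0(0)>0$. ∎

### A.3 Proof of Lemma 4.3

Let $\Sigma_t=\Sigma+t\Theta$ be positive definite for $|t|\le1$. Write $p_t$ and $\mathcal L_t^*$ for the corresponding density and operator. It suffices to prove analyticity near $t=0$.

*Step 1: an a priori estimate.* Let $w:=\langle y\rangle^{2k}$ with $k>m+d$ large, and set
$$\|f\|_w^2:=\int f^2w,\qquad\|f\|_{\mathcal V}^2:=\int\bigl(\|\nabla f\|^2+\langle y\rangle^{m-2}f^2\bigr)w.$$
Since $m>2$, Rellich's theorem shows that the Hilbert space $\mathcal V$ embeds compactly in $L^2(w)$.

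Consider $f\in C^2$ and $F\in C^1$ that decay rapidly together with these derivatives. We claim that, for some $K$ and all $|t|\le1$,
$$\mathcal L_t^*f=\operatorname{div}F\ \text{ and }\ \int f=0\quad\Longrightarrow\quad\|f\|_{\mathcal V}\le K\|F\|_w.\tag{A.3}$$
Multiply the equation by $fw$ and integrate by parts:
$$\frac12\int\langle\nabla f,\Sigma_t\nabla f\rangle w+\int f^2\Bigl[\frac{kmH_0}{\langle y\rangle^2}-\frac{\Delta H_0}2-\frac{\operatorname{tr}(\Sigma_t\nabla^2w)}{4w}\Bigr]w=\int\langle F,\nabla(fw)\rangle.$$
For large $k$, the bracket is at least $\langle y\rangle^{m-2}-C$. The right-hand side is at most $C\|F\|_w\|f\|_{\mathcal V}$. Hence
$$\|f\|_{\mathcal V}\le C(\|F\|_w+\|f\|_w).\tag{A.4}$$

If (A.3) failed, there would be $t_n\to t$ and pairs $(f_n,F_n)$ with $\|f_n\|_{\mathcal V}=1$ and $\|F_n\|_w\to0$. A subsequence of $f_n$ converges in $L^2(w)$ to some $f$, and $f\ne0$ by (A.4). Since $k>m+d$, the convergence also holds in $L^1(\langle y\rangle^mdy)$. So $\int f=0$ and $\mathcal L_t^*f=0$, contradicting Lemma 4.1(c).

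*Step 2: analyticity in $\mathcal V$.* Let $p[t_0,\dots,t_n]$ be the divided difference of $t\mapsto p_t$ at distinct nodes. The operator $\mathcal L_t^*$ is affine in $t$. For $n\ge1$, Leibniz's rule applied to $\mathcal L_t^*p_t=0$ gives
$$\mathcal L_{t_0}^*\,p[t_0,\dots,t_n]=-\tfrac12\operatorname{div}\bigl(\Theta\nabla p[t_1,\dots,t_n]\bigr),\qquad\int p[t_0,\dots,t_n]=0.$$
The case $n=1$, $t_1=0$ and (A.3) show that $\|p_t\|_{\mathcal V}$ is bounded. By induction, $\|p[t_0,\dots,t_n]\|_{\mathcal V}\le K_1^{n+1}$ for some $K_1\ge1$.

Put $\delta:=1/(4K_1)$, and fix distinct nodes $t_0,t_1,\dots$ in $[-\delta,\delta]$. The Newton series
$$\sum_{n\ge0}p[t_0,\dots,t_n]\prod_{i<n}(t-t_i)$$
converges uniformly in the complexification of $\mathcal V$ for complex $|t|\le2\delta$. For real $|t|\le\delta$, its sum is $p_t$: this is immediate at a node, and elsewhere the remainder $p[t_0,\dots,t_n,t]\prod_{i\le n}(t-t_i)$ tends to zero. Thus $p_t$ extends holomorphically from $[-\delta,\delta]$ to $|t|<2\delta$.

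*Step 3: evaluation of the Hessian.* By Bernstein's theorem, a continuous function on a closed interval is analytic if and only if its Chebyshev coefficients decay geometrically [15, Chapter 8]. Put
$$c_n:=\frac2\pi\int_0^\pi p_{\delta\cos\vartheta}\,\cos(n\vartheta)\,d\vartheta.$$
Step 2 and Cauchy's estimate give $\|c_n\|_{L^2}\le C2^{-n}$. Lemma 4.1(b) gives $\|c_n\|_{C^{2,\gamma}(\mathbb B_1)}\le C$. Compare $\nabla^2c_n(0)$ with its average against a mollifier of radius $r\le1$, and integrate by parts twice:
$$\|\nabla^2c_n(0)\|\le C\bigl(r^\gamma+r^{-2-d/2}\,2^{-n}\bigr).$$
With $r=2^{-n/(2+d/2+\gamma)}$, this bound decays geometrically. The matrices $\nabla^2c_n(0)$ are the Chebyshev coefficients of the continuous function $t\mapsto M(\Sigma_t)$ on $[-\delta,\delta]$. That function is therefore analytic. ∎

## Appendix B. Proof of Corollary 3.2

For (i), formula (2.2) with $\Lambda^4=4A$ gives
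$$\mathbb EY_i^2=\frac{\sigma_i\,\mathbb E[B_{1,i}^2A^{-1}]}{2\,\mathbb EA^{-1/2}}.$$
Integrating (4.5) over the endpoint yields
$$\mathbb Ee^{-u^2A/2}=\phi(u),\qquad\mathbb E\bigl[B_{1,i}^2e^{-u^2A/2}\bigr]=\frac{\tanh(u\sqrt{\sigma_i})}{u\sqrt{\sigma_i}}\,\phi(u).$$
The formula for $\mathbb EY_i^2$ now follows from
$$A^{-1}=\int_0^\infty ue^{-u^2A/2}du,\qquad A^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-u^2A/2}du.$$
The formula for $\mathbb E\|Y\|^2$ follows by summing over $i$, since $\sum_i\sqrt{\sigma_i}\tanh(u\sqrt{\sigma_i})\,\phi(u)=-2\phi'(u)$.

Increasing $\sigma_j$ multiplies $\phi$ by a strictly decreasing function of $u$. By Chebyshev's association inequality, this strictly decreases the $\phi$-weighted mean of the increasing function $\tanh(u\sqrt{\sigma_i})$.

For (ii), homogeneity shows that $\nu_{\lambda\Sigma}$ is the image of $\nu_\Sigma$ under multiplication by $\lambda^{1/m}$. Take $e=e_1$ and $\varepsilon=(1+t)^{-1/2}$, so that $I_d+t\,ee^\top=\varepsilon^{-2}\Sigma_\varepsilon$. The component of $Y$ orthogonal to $e$ has the law of $\varepsilon^{1-2/m}Z_\varepsilon$. By Lemma 4.2, $Z_\varepsilon$ converges in law to $\Gamma^{1/2}G$, which is almost surely finite and nonzero. ∎
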